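# Randomness Requirements for Three-Secret Sharing and Three-Party Computation of Almost All Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three-secret sharing, a dealer holds three secrets that satisfy a known relation. It issues three shares, each pair of which discloses one secret and nothing else. Over an alphabet of size $N$, three one-time pads do this with $3\log N$ random bits. We show that this is optimal up to $O(\log\log N)$ bits for almost every relation of the form $x_3=f(x_1,x_2)$. The same holds for almost every Latin square, where the known information-theoretic bounds give at most $\log N$.

The technique also applies to three-party computation secure against one semi-honest party, with any number of rounds. Let two parties hold $k$-bit inputs and let the third learn a Boolean function of them. For almost every function, a protocol with error and leakage at most $10^{-6}$ needs $4k-O(\log k)$ random bits, and as many bits on the links of the third party. The previous bound was $3k-O(\log k)$, for non-interactive protocols. With three inputs and perfect security, almost every function needs $6k-O(\log k)$ random bits. All the bounds are non-explicit and concern a single instance.

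## I. Introduction

We consider the three-secret sharing (3SS) problem of Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran [1]. A dealer is given $(x_1,x_2,x_3)$ from a public domain $\mathcal S$ and prepares shares $W_{12},W_{23},W_{31}$. Party $\mathsf P_i$ sees the two shares whose index contains $i$. It must recover $x_i$, and the distribution of what it sees may depend only on $x_i$. The least number of random bits the dealer needs is denoted by $\rho(\mathcal S)$.

For binary secrets, $\rho$ was determined in [1]. For secrets in $\mathbb Z_N$, the shares
$$W_{12}=(x_1+R_1,R_2),\quad W_{23}=(x_2+R_2,R_3),\quad W_{31}=(x_3+R_3,R_1)\tag{1}$$
work for every domain. They use $3\log N$ random bits and have total size $6\log N$. A relation among the secrets can help a great deal: if $x_1+x_2+x_3=0$, then the shares $R+x_1$, $R+x_1+x_2$, $R$ use only $\log N$ random bits. This domain is a *Latin square*, meaning that any two coordinates extend to exactly one triple. One may ask whether the saving comes from this dependence among the secrets, which entropy can measure, or from the group behind it.

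Our first result is that dependence alone is typically worth almost nothing. For almost every Latin square, and for the graph of almost every function $[N]^2\to[N]$, the scheme (1) is optimal in both randomness and total share size, up to $O(\log\log N)$ bits (Theorem 5).

One reason for studying 3SS in [1] is that the transcripts of a secure three-party protocol form such a scheme. Because of (1), this reduction alone cannot show that a protocol needs more random bits than the total length of the inputs and outputs. Our technique can also exploit the way in which transcripts are generated, and it reaches twice that length. For almost all Boolean functions, it gives $4k-O(\log k)$ random bits with two $k$-bit inputs, even with small constant error and leakage (Theorem 7). With three inputs and perfect security it gives $6k-O(\log k)$ (Theorem 9). The first bound also applies to the communication of the output party.

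Feige, Kilian and Naor [3] studied the two-input problem in the private simultaneous messages (PSM) model. There the input holders share a random string and each sends one message. They stated a communication bound of $3k-O(1)$ for random functions. Applebaum, Holenstein, Mishra and Shayevitz [4] found a gap in the proof and established $3k-O(\log k)$, which was still the best known bound in December 2026 [5]. Theorem 7 improves it and removes the restriction on interaction.

The closest work on interactive protocols is that of Data, Prabhakaran and Prabhakaran [2], whose entropy method underlies [1]. They proved that the output party needs $3k-1$ bits of communication for an explicit function with a $(k-1)$-bit output. To our knowledge, even the bound of [4] was not known for interactive protocols computing a Boolean function. See [7] for lower bounds with many parties, and [6] for an extension of [1] to binary secrets on other graphs.

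Our argument samples a small part of a scheme and shows that this part still describes much of the domain. The principle is that of the Katz–Trevisan bound for locally decodable codes [8]. A related phenomenon is the nearly quadratic bound of Babai and Sós [9] on vertex-transitive graphs that contain a given induced subgraph. Our sampling rule is in the spirit of priority sampling [10], and we count sign patterns as Alon, Frankl and Rödl do [11].

Section III proves a sampling theorem for general schemes. We apply it to 3SS in Section IV and to secure computation in Section V.

## II. Problem Setup

Let $\mathcal S\subseteq\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, where $N_i=|\mathcal X_i|$ is finite. The shares $W=(W_{12},W_{23},W_{31})$ take values in countable sets. Throughout, $\{i,j,l\}=\{1,2,3\}$ and $W_{ij}=W_{ji}$. The *view* of $\mathsf P_i$ is $W_i=(W_{ij},W_{il})$. We write $\log$ for the binary logarithm. "Almost every" means all but a fraction that tends to zero as the alphabets grow. All implied constants are absolute.

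**Definition 1.** An *$\epsilon$-scheme* for $\mathcal S$ is a family $(\mu_x)_{x\in\mathcal S}$ of distributions of $W$, together with functions $\phi_1,\phi_2,\phi_3$, such that the following hold.

- **Correctness.** Under $\mu_x$, with probability at least $1-\epsilon$, we have $\phi_i(W_i)=x_i$ for all $i$.
- **Privacy.** If $x_i=x_i'$, the laws of $W_i$ under $\mu_x$ and $\mu_{x'}$ are within total variation distance $\epsilon$.

A $0$-scheme is called *perfect*.

**Definition 2.** A scheme *uses $\log|\mathcal R|$ random bits* if $\mu_x$ is the law of $\psi(x,R)$, where $\psi$ is a function and $R$ has a fixed distribution on the finite set $\mathcal R$. As in [1], $\rho(\mathcal S)$ is the minimum over perfect schemes.

**Definition 3.** $\mathcal S$ is *linked* if, for every pair $\{i,j\}$, any two points of $\mathcal S$ are joined by at most three steps inside $\mathcal S$, each of which preserves coordinate $i$ or coordinate $j$.

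From now on $X$ is uniform on $\mathcal S$, and $W\sim\mu_X$.

**Definition 4.** The view $W_p$ is *$(V,\eta)$-concentrated* if there are sets $T_s$, $s\in\mathcal X_p$, each of size at most $V$, such that $\Pr[W_p\in T_{X_p}]\ge\eta$.

All our bounds are obtained by ruling out concentration.

**Lemma 1.**

(a) In an $\epsilon$-scheme, if $W_p$ takes at most $V$ values under each $\mu_x$, then it is $(V,1-\epsilon)$-concentrated.

(b) In a perfect scheme, if $V\ge1$ and $W_p$ is not $(V,\eta)$-concentrated, then $H(W|X)\ge H(W_p|X_p)\ge(1-\eta)\log V$.

(c) In a perfect scheme,
$$H(W_{12})+H(W_{23})+H(W_{31})\ge\tfrac12\sum_i\big(H(X_i)+H(W_i|X_i)\big).$$

*Proof.* For (a), let $T_s$ be the support of $W_p$ under any one secret with $x_p=s$, and use privacy. For (b), privacy gives $H(W_p|X)=H(W_p|X_p)$. Let $T_s$ consist of the views that have probability at least $1/V$ given $X_p=s$. With probability more than $1-\eta$ the view is outside $T_{X_p}$, which gives the bound. For (c), sum the inequalities $H(W_{ij})+H(W_{il})\ge H(W_i)=H(X_i)+H(W_i|X_i)$. ∎

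## III. Lower Bounds by Sampling

A *labelled graph* is a simple tripartite graph whose vertex classes are named $12$, $23$ and $31$. An edge between classes $ij$ and $il$ has *type* $i$ and a label in $\mathcal X_i$. Each triangle thus has a label in $\mathcal X_1\times\mathcal X_2\times\mathcal X_3$. Let $\Lambda(G)$ be the set of labels of the triangles of $G$.

In our graphs, each vertex of class $ij$ also carries a value of the share $W_{ij}$, and each edge $e$ carries a number $r_e>0$. Let $w^t$ be the share triple carried by a triangle $t$. For $x\in\mathcal X_1\times\mathcal X_2\times\mathcal X_3$ and a nonnegative function $h$ on share triples, put
$$Y_x(h)=\sum_{t\text{ labelled }x}h(w^t)\prod_{e\in t}r_e .$$

**Theorem 2.** Consider an $\epsilon$-scheme for a linked domain $\mathcal S$. Let $0<\theta\le1$, and let $m$ and $K$ satisfy
$$\max_iN_i\le m\le\frac{\theta|\mathcal S|}4,\qquad K=\frac{m^3}{N_1N_2N_3}.$$
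Suppose that some view $W_p$ is $(\theta K/4,\ 13\epsilon+2\theta)$-concentrated. Then there is a random labelled graph $G$ with the following properties.

(i) If the ends of an edge of type $i$ carry $w_i$, then its label is $\phi_i(w_i)$. Moreover, $w_i$ has positive probability under some $\mu_x$ with $x_i=\phi_i(w_i)$.

(ii) The expected number of edges is at most $3m(1+4\ln m)$.

(iii) $\mathbb E\,Y_x(h)\le4\sum_wh(w)$ for all $x$ and $h$.

(iv) $\Pr[Y_X(\mu_X)\ge\theta/16]\ge\theta/256$, where $X$ is independent of $G$. In particular, $\mathbb E|\mathcal S\cap\Lambda(G)|\ge\theta|\mathcal S|/256$.

**Remark 1.** Think of share values as vertices, views as edges and share triples as triangles. Suppose that all alphabets have size $N$ and that each secret triple uses $V$ equally likely, edge-disjoint triangles. By privacy there are only $3NV$ edges. Keeping each vertex with probability $V^{-1/3}$ leaves about one triangle per secret triple, and about $3NV^{1/3}$ edges. If $V$ is much smaller than $N^3$, these are too few edges to describe a typical Latin square. The theorem makes this work for arbitrary distributions, by letting the sampling rates vary from triangle to triangle.

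*Proof.* Put $\lambda_i=m/N_i\ge1$, so that $\lambda_1\lambda_2\lambda_3=K$.

Fix one secret triple and let $\pi_{ij}$ be the law of $W_{ij}$ under it. Since $\mathcal S$ is linked, the law of $W_{ij}$ under every $\mu_x$ is within $3\epsilon$ of $\pi_{ij}$. Let $\pi=\pi_{12}\times\pi_{23}\times\pi_{31}$. We write $\pi(w_i)$ and $\pi(w_{ij})$ for its marginals, and likewise for other measures.

For each value $s$ of the $i$th secret, let $\nu_{i,s}$ be the law of $W_i$ under one fixed secret triple with $x_i=s$. If there is no such triple, put $\nu_{i,s}=0$. Define
$$\sigma_i(w_i)=\min\{\nu_{i,\phi_i(w_i)}(w_i),\ \pi(w_{ij}),\ \pi(w_{il})\},$$
so that $\sum_{w_i}\sigma_i(w_i)\le N_i$. Finally, define
$$F_i(w_i)=\begin{cases}\lambda_i\sigma_i(w_i)/\pi(w_i)&\text{if }0<\sigma_i(w_i)\le K\pi(w_i),\\0&\text{otherwise.}\end{cases}$$
Then
$$\mathbb E_\pi F_i\le m,\qquad F_i\le\lambda_iK\le m^4.\tag{2}$$

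We first isolate a part of the scheme that is controlled by the functions $F_i$.

**Claim 3.** There are functions $g_x\ge0$, $x\in\mathcal S$, such that $g_x\pi\le\mu_x$, the average of $\mathbb E_\pi g_x$ over $x\in\mathcal S$ is at least $\theta$, and
$$\mathbb E_\pi[g_x\mid w_{ij}]\le1,\qquad\mathbb E_\pi[g_x\mid w_i]\le F_i(w_i).\tag{3}$$
Moreover, if $g_x(w)>0$, then for every $i$ we have $\phi_i(w_i)=x_i$ and
$$0<F_i(w_i)\le g_x(w)\le\sqrt{F_1(w_1)F_2(w_2)F_3(w_3)}.\tag{4}$$

*Proof of Claim 3.* Let the sets $T_s$ witness the concentration of $W_p$. Restrict $\mu_x$ to those $w$ for which $w_p\in T_{x_p}$ and all three decoders are correct. Multiply the result by the six factors
$$\min\Big\{1,\frac{\nu_{i,x_i}(w_i)}{\mu_x(w_i)}\Big\},\qquad\min\Big\{1,\frac{\pi(w_{ij})}{\mu_x(w_{ij})}\Big\},$$
one for each view and one for each share. Call this measure $\tilde\mu_x$.

Each factor removes at most the total variation distance between the two laws that appear in it. Correctness and the six factors therefore cost at most $\epsilon+3\epsilon+9\epsilon$, and the average mass of $\tilde\mu_x$ is at least $2\theta$. The measures $\tilde\mu_x$ have disjoint supports and satisfy
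$$\tilde\mu_x(w_{ij})\le\pi(w_{ij}),\qquad\tilde\mu_x(w)\le\tilde\mu_x(w_i)\le\sigma_i(w_i).\tag{5}$$

Now delete from the support of $\tilde\mu_x$ every $w$ with $\sigma_p(w_p)<1/K$. By (5), this costs at most $|T_{x_p}|/K\le\theta/4$.

Next, for each $i$, delete every $w$ with
$$\tilde\mu_x(w)<\lambda_i\sigma_i(w_i)\pi(w_{jl}).$$
The right side sums to at most $m$ over all $w$. Since the supports are disjoint, the average cost for each $i$ is at most $m/|\mathcal S|\le\theta/4$.

An average mass of at least $\theta$ remains. Let $g_x$ be the density of the remaining measure with respect to $\pi$.

Suppose that $g_x(w)>0$. Since $\sigma_p(w_p)\ge1/K$, each of the two shares in $w_p$ has $\pi$-probability at least $1/K$. Every view contains one of these shares, so
$$0<\frac{\sigma_i(w_i)}{\pi(w_i)}\le\frac1{\max\{\pi(w_{ij}),\pi(w_{il})\}}\le K.$$
Hence $F_i(w_i)=\lambda_i\sigma_i(w_i)/\pi(w_i)$ for every such $w$. Together with (5) and $\lambda_i\ge1$, this gives (3). The second round of deletions gives $F_i(w_i)\le g_x(w)$. Finally,
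$$F_1F_2F_3=\frac{K\sigma_1\sigma_2\sigma_3}{\pi(w)^2}\ge\frac{\tilde\mu_x(w)^2}{\pi(w)^2}=g_x(w)^2,$$
where we used $K\sigma_p\ge1$, and (5) for the other two factors. ∎

*The graph.* Each vertex class is a copy of the positive integers. Every vertex of class $ij$ carries an independent sample from $\pi_{ij}$. Suppose that vertex $a$ of class $ij$ and vertex $b$ of class $il$ together carry $w_i$. Join them if
$$ab\le F_i(w_i).$$
Give this edge the label $\phi_i(w_i)$ and the number $r_e=(\pi(w_i)F_i(w_i))^{-1/2}$. Property (i) holds because $F_i(w_i)>0$ implies $\sigma_i(w_i)>0$. For a triangle $t$ carrying $w$,
$$\prod_{e\in t}r_e=\frac1{\pi(w)\sqrt{F_1F_2F_3}}.\tag{6}$$

*Proof of (ii).* If $0\le F\le m^4$, then at most $F\sum_{a\le F}1/a\le F(1+4\ln m)$ pairs of positive integers have product at most $F$. By (2), the expected number of edges of each type is at most $m(1+4\ln m)$.

*Proof of (iii).* Let $t=(a,b,c)$ consist of vertices from the classes $12,23,31$ respectively. Whether or not $t$ is a triangle, it carries a triple $w^t$ with law $\pi$. If $w^t=w$, then $t$ is a triangle exactly when
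$$ac\le F_1,\qquad ab\le F_2,\qquad bc\le F_3.\tag{7}$$
When all $F_i(w_i)$ are positive, define
$$\alpha_{ij}(w)=\frac{\sqrt{F_1F_2F_3}}{F_l}.$$
Then $\alpha_{ij}\alpha_{il}=F_i$ and $\alpha_{12}\alpha_{23}\alpha_{31}=\sqrt{F_1F_2F_3}$.

The set of positive real solutions of (7) is closed under decreasing coordinates, so its volume bounds the number of positive integer solutions. Dividing the coordinates by $\alpha_{12},\alpha_{23},\alpha_{31}$ turns it into $\{ac,ab,bc\le1\}$. In this region at most one coordinate exceeds $1$, so its volume is $1+3\int_1^\infty u^{-2}du=4$. Thus (7) has at most $4\sqrt{F_1F_2F_3}$ integer solutions. Multiplying by $\pi(w)h(w)$ and by (6), and summing over $w$, gives (iii).

*Proof of (iv).* Fix $x\in\mathcal S$. If $g_x(w)>0$, then $\alpha_{ij}(w)\ge1$ by (4). Let $Q(w)$ be the set of vertex triples $(a,b,c)$ with $a\le\alpha_{12}$, $b\le\alpha_{23}$ and $c\le\alpha_{31}$. It has at least $\alpha_{12}\alpha_{23}\alpha_{31}/8$ elements, and all of them satisfy (7). Define
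$$Z_t=\frac{g_x(w^t)\,\mathbf 1[t\in Q(w^t)]}{(\alpha_{12}\alpha_{23}\alpha_{31})(w^t)},\qquad Z=\sum_tZ_t.$$
Here and below, a term is zero whenever $g_x$ vanishes. If $Z_t>0$, then $t$ is a triangle labelled $x$. By (6) and $g_x\pi\le\mu_x$,
$$Z\le Y_x(\mu_x),\qquad\mathbb EZ\ge\tfrac18\mathbb E_\pi g_x.$$

To bound the second moment, fix $t$ and condition on $w^t=w$. For $U\subseteq\{12,23,31\}$, consider the triples $t'$ that agree with $t$ in exactly the classes of $U$. Each carries a triple $w'$ that equals $w$ on $U$ and consists of fresh samples elsewhere. For a given value $w'$, at most $\prod_{u\notin U}\alpha_u(w')$ of these triples lie in $Q(w')$. Therefore
$$\sum_{t'}\mathbb E[Z_{t'}\mid w^t=w]\le\mathbb E_{w'\sim\pi}\left[\frac{g_x(w')}{\prod_{u\in U}\alpha_u(w')}\ \middle|\ w'_U=w_U\right].$$
The right side is at most $1$ in every case:

- If $|U|\le1$, use $\alpha_u\ge1$ and the first inequality of (3).
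- If $U=\{ij,il\}$, the denominator is $F_i(w_i)$, and the second inequality of (3) applies.
- If $|U|=3$, use the last inequality of (4).

Summing over the eight sets $U$ gives $\mathbb E[Z\mid w^t]\le8$. Since $Z_t$ is a function of $w^t$, it follows that $\mathbb EZ^2\le8\,\mathbb EZ$.

Now take $x=X$ at random. Then $\mathbb EZ\ge\theta/8$, and still $\mathbb EZ^2\le8\,\mathbb EZ$. By the Paley–Zygmund inequality,
$$\Pr[Z\ge\theta/16]\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac\theta{256}.\qquad∎$$

In each application we fix one outcome of $G$ and then count the possibilities.

**Lemma 4.** Let $\xi\in[-1,1]$ be a function of the random graph of Theorem 2, with $\mathbb E\xi\ge2\delta>0$. Then some outcome has $\xi\ge\delta$ and at most
$$\ell=\lceil3m(1+4\ln m)/\delta\rceil$$
edges. If all $N_i\le N$, there are at most $(3N\ell^2+1)^\ell$ labelled graphs with at most $\ell$ edges, ignoring isolated vertices, vertex names, and the carried shares and numbers.

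*Proof.* By Markov's inequality, the outcomes with more than $\ell$ edges contribute at most $\delta$ to $\mathbb E\xi$. This gives the first assertion. For the second, each class has at most $\ell$ non-isolated vertices, and an edge is specified by its type, its label and its two ends. ∎

## IV. 3SS for Secrets with Large Alphabets

**Theorem 5.** The following hold for almost every Latin square $\mathcal S\subseteq[N]^3$, and for the graph $\mathcal S$ of almost every function $f\colon[N]^2\to[N]$.

(a) Every $\epsilon$-scheme with $\epsilon\le1/15$ uses at least $3\log N-O(\log\log N)$ random bits. In particular,
$$\rho(\mathcal S)=3\log N-O(\log\log N).$$

(b) Every perfect scheme satisfies $H(W|X)\ge3\log N-O(\log\log N)$ and
$$H(W_{12})+H(W_{23})+H(W_{31})\ge6\log N-O(\log\log N).$$

**Remark 2.** On a Latin square, the bounds of [1, Theorem 2] never exceed $\log N$. Each of them adds two expressions of the form $H(X_i,X_j|X_l)+RI(X_j;X_l)$ and subtracts $H(X_1)$. Here the residual information $RI$ is at most the mutual information. Since any two secrets determine the third, such an expression is at most $H(X_j)$, whatever the distribution on $\mathcal S$. One of the two expressions has $j=1$, with the same law of $X_1$ as in the subtracted term.

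*Proof.* We call $x_1$ the row, $x_2$ the column and $x_3$ the symbol. Every Latin square is linked and has $H(X_i)=\log N$. For a random function, standard concentration bounds show that with probability $1-o(1)$ every row and every column contains more than $N/2$ different symbols, and no symbol occurs more than $2N$ times. Then any two rows share a symbol, and so do any two columns. Hence $\mathcal S$ is linked, and $H(X_i)\ge\log N-1$.

We need the following estimate. For random functions it is immediate, and for Latin squares it is proved in Appendix A.

**Claim 6.** Any $n$ triples that lie in at most $\lceil N/2\rceil$ rows are all contained in $\mathcal S$ with probability at most $(6/N)^n\,2^{O(N\log^2N)}$.

Put
$$L=\log N,\quad\theta=\frac1L,\quad\delta=\frac\theta{512},\quad m=\frac{N^2}{L^5},\quad V=\frac{\theta K}4=\frac{N^3}{4L^{16}}.$$
Call a linked domain *bad* if, for some $\epsilon$, it has an $\epsilon$-scheme in which some view is $(V,13\epsilon+2\theta)$-concentrated. We show that bad domains are rare.

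If $\mathcal S$ is bad, apply Theorem 2, and then Lemma 4 with $\xi=|\mathcal S\cap\Lambda(G)|/N^2$. We obtain a labelled graph $G$ with at most $\ell=O(N^2/L^3)$ edges such that
$$|\mathcal S\cap\Lambda(G)|\ge\delta N^2.\tag{8}$$
There are $2^{O(N^2/L^2)}$ labelled graphs with at most $\ell$ edges. Fix one of them, and let $M_1,M_2,M_3$ be its three bipartite adjacency matrices, in cyclic order. Then
$$|\Lambda(G)|\le\operatorname{tr}(M_1M_2M_3)\le\prod_i\|M_i\|_F\le\ell^{3/2}=O(N^3/L^{9/2}).$$

If (8) holds, then the upper or the lower half of the rows contains $n=\lceil\delta N^2/2\rceil$ triples of $\mathcal S\cap\Lambda(G)$. By Claim 6, the probability of this is at most
$$2\binom{|\Lambda(G)|}n\Big(\frac6N\Big)^n2^{O(NL^2)}\le\Big(\frac{18|\Lambda(G)|}{nN}\Big)^n2^{O(NL^2)}\le2^{-\Omega(N^2/L)},$$
because $|\Lambda(G)|/(nN)=O(L^{-7/2})$. A union bound over the graphs shows that almost no $\mathcal S$ is bad.

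Suppose now that $\mathcal S$ is not bad. If $\epsilon\le1/15$, then $1-\epsilon\ge13\epsilon+2\theta$ for large $N$, so Lemma 1(a) forces $|\mathcal R|>V$. Together with (1), this proves (a).

In a perfect scheme, Lemma 1(b) gives, for every $i$,
$$H(W|X)\ge H(W_i|X_i)\ge(1-2/L)\log V=3\log N-O(\log\log N).$$
Lemma 1(c) then completes the proof of (b). ∎

## V. Secure Three-Party Computation

We use the model of [2]. Three parties with independent private randomness exchange messages over pairwise private links. They may use any number of rounds, and they halt with probability one. The transcript $W_{ij}$ lists the messages on link $ij$, round by round.

When communication is counted, each message comes from a prefix-free code determined by the earlier messages on its link. Thus the bits sent on a link determine its transcript. When randomness is counted, it consists of fair coin tosses.

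By induction on the rounds, the transcript equals $w$ exactly when each $\mathsf P_i$, fed the incoming messages listed in $w_i$, sends the outgoing messages listed there. For fixed inputs these three events are independent. So the probability of a transcript is a product of three factors, one for each party. This well-known fact is the only property of protocols, beyond correctness and privacy, that we need.

### A. Two Inputs

Let $N=2^k$ and $f\colon[N]^2\to\{0,1\}$. Parties $\mathsf P_1$ and $\mathsf P_2$ hold $x_1$ and $x_2$, and $\mathsf P_3$ is to output $x_3=f(x_1,x_2)$. Let $\mathcal S$ be the graph of $f$.

A protocol is *$\epsilon$-secure* if, on every input, its output is wrong with probability at most $\epsilon$, and its transcripts satisfy the privacy condition of Definition 1.

**Theorem 7.** The following hold for almost every $f\colon\{0,1\}^k\times\{0,1\}^k\to\{0,1\}$.

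(a) Every $\epsilon$-secure protocol with $\epsilon\le10^{-6}$ tosses at least $4k-O(\log k)$ coins in the worst case. It also sends at least $4k-O(\log k)$ bits on the two links of $\mathsf P_3$ in the worst case.

(b) Every $0$-secure protocol satisfies $H(W_i|X_i)\ge4k-O(\log k)$ for each $i$, and
$$H(W_{12})+H(W_{23})+H(W_{31})\ge7k-O(\log k).$$

**Remark 3.** A PSM protocol is the special case in which $\mathsf P_1$ sends a random string to $\mathsf P_2$, after which each of them sends one message to $\mathsf P_3$. By (a), these two messages need $4k-O(\log k)$ bits in total, however long the random string is.

*Proof.* On input $(x_1,x_2)$, the probability of transcript $w$ and output $z$ has the form
$$q_1(w_1|x_1)\,q_2(w_2|x_2)\,q_3(w_3,z).$$
With $q_3(w_3)=\sum_zq_3(w_3,z)$, the law of the transcript is
$$\mu_{x_1,x_2}(w)=q_1(w_1|x_1)\,q_2(w_2|x_2)\,q_3(w_3).\tag{9}$$

For almost every $f$, no row or column is constant, so $\mathcal S$ is linked. Also, for almost every $f$, any two rows differ in at least $N/3$ places, and so do any two columns. Under these conditions we prove the following in Appendix B.

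**Claim 8.** The transcripts of an $\epsilon$-secure protocol form a $26\epsilon$-scheme for $\mathcal S$, in which $\phi_3$ errs with probability at most $2\epsilon$ on every input.

Put
$$m=\frac{N^2}{k^6},\qquad K=\frac{N^4}{2k^{18}},\qquad V=\frac{N^4}{8k^{19}},\qquad\delta=\frac1{1024k}.$$
Call $f$ *bad* if, for some $\theta\in[1/k,1]$ and some $\epsilon\le\theta^2/2^{16}$, it has an $\epsilon$-secure protocol in which some view is $(V,338\epsilon+2\theta)$-concentrated.

Suppose that $f$ is bad. Since $V\le\theta K/4$, Theorem 2 applies to the scheme of Claim 8. Use the resulting graph to define
$$\Gamma=\{(x_1,x_2,z):Y_{(x_1,x_2,z)}(\mu_{x_1,x_2})\ge\theta/16\},\qquad\xi=\frac{|\Gamma\cap\mathcal S|-|\Gamma\setminus\mathcal S|}{N^2}.$$
By property (iv), $\mathbb E|\Gamma\cap\mathcal S|\ge\theta N^2/256$.

Now let $z\ne f(x_1,x_2)$. By property (i), only transcripts with $\phi_3(w_3)=z$ contribute to $Y_{(x_1,x_2,z)}$. They have mass at most $2\epsilon$ under $\mu_{x_1,x_2}$. Property (iii) and Markov's inequality give
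$$\Pr[(x_1,x_2,z)\in\Gamma]\le\frac{8\epsilon}{\theta/16}\le\frac\theta{512}.$$
Hence $\mathbb E\xi\ge\theta/512\ge2\delta$. By Lemma 4, some outcome has $\xi\ge\delta$ and at most $\ell=O(N^2/k^4)$ edges.

We count the sets $\Gamma$ that can arise from such outcomes, over all functions and all protocols. There are $2^{O(\ell k)}$ choices of the labelled graph. To an edge $e$ of type $i\in\{1,2\}$ that carries $w_i$ and has label $s$, assign the real number
$$u_e=(16/\theta)^{1/3}\,r_e\,q_i(w_i|s).$$
For type $3$, use $q_3(w_3)$ as the last factor. By (9),
$$x\in\Gamma\iff\sum_{t\text{ labelled }x}\ \prod_{e\in t}u_e-1\ \ge\ 0.$$
Once the labelled graph is fixed, $\Gamma$ is therefore determined by the signs of $2N^2$ fixed polynomials of degree at most $3$ in $\ell$ variables.

Warren's theorem [12], in the form given in [13], says that $n$ real polynomials of degree at most $d$ in $\ell\le n$ variables have at most $(22dn/\ell)^\ell$ sign patterns in $\{-,0,+\}^n$. So $\Gamma$ belongs to a family of $2^{O(\ell k)}=2^{O(N^2/k^3)}$ sets, and this family does not depend on $f$.

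For a fixed $\Gamma$ and a random $f$, the quantity $\xi$ is an average of $N^2$ independent variables with mean zero and values in $[-1,1]$. By Hoeffding's inequality,
$$\Pr_f[\xi\ge\delta]\le\exp(-\delta^2N^2/2)=2^{-\Omega(N^2/k^2)}.$$
A union bound shows that almost no $f$ is bad.

Suppose now that $f$ is not bad. For (a), take $\theta=1/3$. Then $\epsilon\le10^{-6}\le\theta^2/2^{16}$ and $338\epsilon+2\theta\le1-\epsilon$. By Lemma 1(a), there is an input on which $W_3$ takes more than $V$ values. A protocol that tosses at most $n$ coins has at most $2^n$ transcripts on each input. If at most $n$ bits cross the links of $\mathsf P_3$, then $W_3$ takes at most $(n+1)2^{n+1}$ values. In both cases $n\ge4k-O(\log k)$.

For (b), take $\theta=1/k$ and $\epsilon=0$. No view is $(V,2/k)$-concentrated. Apply Lemma 1(b), and then Lemma 1(c) with $H(X_1)=H(X_2)=k$. ∎

### B. Three Inputs

Now each party has a $k$-bit input, and all three output $f(x_1,x_2,x_3)\in\{0,1\}$. A protocol is *perfectly secure* if the outputs are always correct and the law of $W_i$ depends only on $x_i$ and $f(x)$.

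**Theorem 9.** For almost every $f\colon(\{0,1\}^k)^3\to\{0,1\}$, every perfectly secure protocol satisfies
$$H(W|X)\ge H(W_i|X_i)\ge6k-O(\log k)$$
for each $i$, where $X$ is uniform on $f^{-1}(1)$. In particular, it tosses at least $6k-O(\log k)$ coins in the worst case.

*Proof.* Let $N=2^k$ and $\mathcal S=f^{-1}(1)$. The *slice* at $x_i$ is the set of pairs $(x_j,x_l)$ that complete $x_i$ to a point of $\mathcal S$. For almost every $f$, the following hold:

- $|\mathcal S|\ge N^3/3$.
- Any two coordinates extend to a point of $\mathcal S$, so $\mathcal S$ is linked.
- No slice is contained in another slice in the same direction.

On any input $x$, the probability that the transcript is $w$ and all parties output $1$ has the form $\prod_iq_i(w_i|x_i)$. By correctness,
$$q_1(w_1|x_1)\,q_2(w_2|x_2)\,q_3(w_3|x_3)>0\ \Longrightarrow\ x\in\mathcal S.\tag{10}$$

Suppose that a view $w_1$ can occur under both $x\in\mathcal S$ and $x'\in\mathcal S$. For any $(x_1,y_2,y_3)\in\mathcal S$, privacy shows that $w_1$ extends to a transcript $w$ that can occur on this input. Since $q_1(w_1|x_1')>0$, (10) gives $(x_1',y_2,y_3)\in\mathcal S$. The slice at $x_1$ is thus contained in the slice at $x_1'$, so $x_1=x_1'$. The same argument applies to the other parties. Hence the transcripts form a perfect scheme for $\mathcal S$.

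Put $\theta=1/k$, $\delta=\theta/512$, $m=N^3/k^5$ and $V=\theta K/4=N^6/(4k^{16})$. Suppose that some view is $(V,2\theta)$-concentrated. Theorem 2 and Lemma 4 give a labelled graph $G$ with $O(N^3/k^3)$ edges such that $|\Lambda(G)|\ge\delta|\mathcal S|\ge\delta N^3/3$.

By property (i), an edge of type $i$ that carries $w_i$ and has label $s$ satisfies $q_i(w_i|s)>0$. So (10) gives $\Lambda(G)\subseteq f^{-1}(1)$.

For a fixed such graph and a random $f$, this inclusion has probability $2^{-|\Lambda(G)|}\le2^{-\Omega(N^3/k)}$. There are only $2^{O(N^3/k^2)}$ graphs to consider. Hence, for almost every $f$, no view of any perfectly secure protocol is $(V,2/k)$-concentrated. Lemma 1(b) finishes the proof. ∎

## VI. Discussion

Under the uniform distribution, all Latin squares of order $N$ give the same entropy to every set of secrets. Their randomness complexities nevertheless range from $\log N$ to $(3-o(1))\log N$, and the upper end is the typical one.

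Unlike the bounds of [1], ours are not known to pass to the product domain $\mathcal S^n$. For a typical Latin square, $\lim_n\rho(\mathcal S^n)/n$ lies between $\log N$ and $3\log N$, and we leave its value open. We also do not know an explicit Latin square or function that meets our bounds. The smaller bounds of [2], [4] do have explicit or efficiently computable examples.

Theorem 5 is tight to first order, but we have no reason to expect the same of Theorems 7 and 9. For two inputs, [5] gives an upper bound of $2^{O(\log^2k)}$. Much stronger lower bounds for secure computation are tied to open problems on private information retrieval and locally decodable codes [14].

## Appendix A: Proof of Claim 6

The argument is a standard use of permanent estimates (compare [15]). It rests on two facts, both found in [16]:

- By Brégman's theorem, a bipartite graph with $v$ vertices on each side, and degrees at most $d$ on one side, has at most $(d!)^{v/d}$ perfect matchings.
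- The number of Latin squares of order $N$ is at least $(N!)^{2N}/N^{N^2}\ge(N/\mathrm e^2)^{N^2}$.

We count the squares that contain the given triples by filling in one row at a time. We begin with the rows that have prescribed entries. When $d$ rows remain, each column has $d$ unused symbols, and the next row is a perfect matching between columns and unused symbols. If $v$ of its entries are prescribed, there are at most $(d!)^{(N-v)/d}$ choices.

For a row with prescribed entries we have $d\ge N/2$, so $(d!)^{1/d}\ge d/\mathrm e\ge N/6$. The count is therefore at most $(6/N)^n\prod_{d=1}^N(d!)^{N/d}$. Using $d!\le\mathrm ed\,(d/\mathrm e)^d$, we get
$$\prod_{d=1}^N(d!)^{N/d}\le(N!\,\mathrm e^{-N})^N\prod_{d=1}^N(\mathrm ed)^{N/d}\le(N/\mathrm e^2)^{N^2}\,2^{O(N\log^2N)}.$$
Dividing by the number of Latin squares proves the claim. ∎

## Appendix B: Proof of Claim 8

Privacy holds by assumption, so we only need to construct the decoders.

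Let $\phi_3(w_3)$ be a value of $z$ that maximizes $q_3(w_3,z)$. Given a transcript on which $\phi_3$ is wrong, the protocol errs with probability at least $1/2$. Hence $\phi_3$ errs with probability at most $2\epsilon$.

On input $(x_1,y)$, the conditional law of the output given $W_1=w_1$ is
$$\kappa(z|w_1,y)=\frac{\sum_{w_{23}}q_2(w_2|y)\,q_3(w_3,z)}{\sum_{w_{23}}q_2(w_2|y)\,q_3(w_3)},$$
which does not depend on $x_1$. When the denominator vanishes, let $\kappa$ be uniform. Put
$$D(w_1,s)=\frac1N\sum_y\kappa\big(1-f(s,y)\mid w_1,y\big),$$
and let $\phi_1(w_1)$ be a value of $s$ that minimizes $D(w_1,s)$.

Consider the term of $D(W_1,x_1)$ with index $y$. On input $(x_1,y)$ its mean is at most $\epsilon$, by correctness. On any input $(x_1,x_2)$ its mean is then at most $2\epsilon$, by privacy. So $\mathbb E\,D(W_1,x_1)\le2\epsilon$.

Two distinct rows $s$ and $s'$ differ in at least $N/3$ places, and at each such place the two terms sum to $1$. Hence $D(w_1,s)+D(w_1,s')\ge1/3$. It follows that $\phi_1$ errs only if $D(W_1,x_1)\ge1/6$, which has probability at most $12\epsilon$.

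Define $\phi_2$ in the same way, using columns. The three error probabilities sum to at most $26\epsilon$. ∎
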